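# The Minimum Redundancy of Factorial Codes: Sparse Coding Is Nearly Optimal for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial coding seeks a lossless representation of discrete data by binary units that are as independent as possible. Barlow proposed it in 1989 as a goal of unsupervised learning, but formulas for the smallest attainable total correlation have been available only for special distributions. We give a closed form for every distribution on $N$ symbols and every number $m$ of units, up to an additive $O(\log\log N)$. The main step shows that assigning the sparsest words to the most probable symbols is always within $7\log m+1$ nats of optimal. We also show that the redundancy per unit can vanish exactly when the surprisal per unit concentrates. In the worst case, the redundancy is asymptotically $m$ times the capacity of a Z-channel. For $m=\log_2N$ it is $m\log_2(5/4)$ bits to within one bit, and it is bounded only when $m=N^{\Omega(1)}$. Finally, we give upper and lower bounds for codes learned from samples, which match up to constant factors and a logarithmic term.

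## 1 Introduction

Many learning problems become easier when the features are independent. For example, (1) the probability of a pattern becomes a product of marginals; (2) each feature can be compressed separately at no loss; (3) a new association can be detected against a known chance level. Barlow (1989) therefore proposed recoding the input, without losing information, so as to minimize the sum of the entropies of the output units. The excess of this sum over the input entropy is the *redundancy*, or total correlation, of the code. The same quantity is now a standard penalty for learning disentangled representations (Kim and Mnih, 2018; Chen et al., 2018).

Data with a density can always be transformed into independent coordinates (Hyvärinen and Pajunen, 1999). Discrete data cannot, and the best code solves a nonconvex assignment problem. Barlow, Kaushal and Mitchison (1989) solved it for geometric distributions and showed that extra units sometimes help. Painsky, Rosset and Feder (2016, 2017) described the general problem as open, developed numerical methods, and bounded its average and worst-case values. Separately, sparse activity has long been advocated as a route to low redundancy (Földiák, 1990; Field, 1994; Olshausen and Field, 1996). To our knowledge, there has been no general formula for the optimum, no guarantee that sparsity approaches it, and no sharp account of the benefit of extra units.

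This paper answers these three questions up to logarithmic additive terms. Table 1 compares the results with earlier work. Our contributions are the following.

- We determine the minimum redundancy of every distribution at every width, and prove that the sparse code is nearly optimal. The proof rests on a comparison between product measures of equal entropy that holds atom by atom.
- We identify the variance of the surprisal as the obstruction to factorial coding, and determine the worst-case redundancy with its sharp leading constant.
- We show that the extra price of learning a code from samples is governed by the expected missing mass.

**Table 1.** Results on Barlow's problem.

| Question | Earlier work | This paper |
|---|---|---|
| Optimum for a given distribution | Special cases; numerical search | Closed form within $O(\log\log N)$ (Theorems 4.1, 4.4) |
| Guarantee for a code obtained by one sort | On average over distributions | For every distribution (Theorem 4.1) |
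| Worst case, $m=\log_2N$ | $\Theta(m)$ | Within one bit (Theorem 4.8) |
| Worst case, $m>\log_2N$ | Extra units can help | Sharp leading constant (Theorem 4.8) |

## 2 Related Work

**Factorial Codes and Discrete Component Analysis.** Schmidhuber (1992) learns factorial codes by predictability minimization, and Ver Steeg and Galstyan (2016) remove dependence one factor at a time. Yeredor (2011) studies linear mixtures of independent sources over finite fields. Painsky et al. (2016) treat arbitrary distributions. They bound the binary entropy by a piecewise linear function and solve many sorting problems, whose number grows with the required accuracy. Our use of cross-entropy against a product measure is the same linearization.

The closest work is Painsky et al. (2017). They study the *order permutation*, which writes the rank of a symbol in binary. For $m=\log_2N$, they bound its average redundancy over the simplex by about $0.0162$ bits asymptotically. They also show that a distribution with one heavy symbol forces redundancy $\Theta(m)$. Our worst-case lower bound uses distributions of the same form.

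**Entropy Inequalities and Rank-based Coding.** Assigning light words to probable symbols is known in communications as minimum-energy coding (Erin and Asada, 1999). The relations among rank, entropy and surprisal are classical in one-to-one coding (Alon and Orlitsky, 1994; Kontoyiannis and Verdú, 2014). The decomposition into uniform layers that we use also underlies the layered entropy of Li (2025).

Our concavity argument is in the spirit of Mrs. Gerber's lemma (Wyner and Ziv, 1973). Closely related concavity properties of binary power sums appear in Guillén i Fàbregas et al. (2013) and Sakai and Iwata (2016). Our tail estimate combines tilting with normal approximation, following Bahadur and Ranga Rao (1960) and Talagrand (1995).

## 3 Preliminaries

Logarithms are natural unless a base is shown. Let $h$ be the binary entropy and $h^{-1}:[0,\log2]\to[0,1/2]$ its inverse. Let $\mathrm{kl}$ be the binary relative entropy. For $Y\ge0$, put $\mathrm{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$.

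The input $X$ has law $p$ on $[N]$, where $N\ge2$ and $p_1\ge\dots\ge p_N\ge0$. Its *surprisal* $-\log p_X$ has mean $H=H(X)$ and variance $V$, called the *varentropy*.

**Factorial Coding.** A *code of width* $m\ge\log_2N$ is an injection $g:[N]\to\{0,1\}^m$. It is *complete* if $N=2^m$. The coordinates of $Z=g(X)$ are its *units*.

**Definition 3.1.** The redundancy of a code, the minimum redundancy of $p$, and the worst-case redundancy are
$$\mathrm{TC}(Z)=\sum_{j=1}^mH(Z_j)-H,\qquad R_m(p)=\min_g\mathrm{TC}(g(X)),\qquad R^*(N,m)=\sup_pR_m(p).$$

**Sparse Coding.** Let $B_l=\sum_{j\le l}\binom mj$. When the words of $\{0,1\}^m$ are listed by nondecreasing Hamming weight, the $i$-th has weight $w(i)=\min\{l:B_l\ge i\}$. Put
$$\bar w(i)=\frac1i\sum_{r\le i}w(r),\qquad W=\mathbb E\,w(X),\qquad k=w(N).$$
Since $B_l\ge2^l$, we have $w(i)\le1+\log_2i$.

**Definition 3.2.** A *sparse code* $g_{\rm sp}$ sends symbol $i$ to the $i$-th word of such a list.

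**Learning Setting.** Let $N=2^m$ and let $\pi$ be an unknown permutation of $[N]$. A learner sees $\pi(X_1),\dots,\pi(X_n)$, with the $X_i$ drawn independently from $p$, and returns a code $\hat g$. Its loss is the redundancy of $\hat g\circ\pi$ under $p$. Let $R_{m,n}(p)$ be the infimum over learners of the largest expected loss over $\pi$. The expected missing mass is $\mu_n=\sum_ip_i(1-p_i)^n$.

**Presumption.** As in Barlow's formulation, codes are deterministic, lossless and binary. They are otherwise arbitrary maps.

## 4 Information-theoretic Bounds for Factorial Coding

We first determine the optimum for a given distribution and relate it to the varentropy. We then treat the worst case and learning from samples. All proofs are in the Appendix.

### 4.1 Redundancy Bounds for Every Distribution

**Theorem 4.1.** *For every $p$, every $m\ge\log_2N$ and every sparse code,*
$$m\,h(W/m)-H-7\log m-1\ \le\ R_m(p)\ \le\ \mathrm{TC}(g_{\rm sp}(X))\ \le\ m\,h(W/m)-H .$$

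**Remark 4.2.** The upper bound is Jensen's inequality, and the content lies in the lower bound. Since $h$ is concave, the objective rewards unequal firing rates. One might therefore expect a code with some busy units and many quiet ones to do much better. The theorem limits the gain of any such design to $7\log m+1$, on a scale where the optimum can be of order $m$.

**Remark 4.3.** The sparse code needs only the order of the probabilities. The order permutation uses the same information, but it can exceed the optimum by $\Omega(m)$, as Section 5 shows. The error of the formula cannot be $o(\log m)$: for two equally likely symbols, $R_m(p)=0$ while $mh(W/m)\ge\frac12\log(2m)$.

For very wide codes, an error of $\log m$ is too coarse. The next theorem removes it.

**Theorem 4.4.** *There is an absolute constant $C$ such that, whenever $k\le\sqrt m$,*
$$\big|R_m(p)-\mathrm{Ent}(w(X))\big|\le C\log(k+2).$$

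**Remark 4.5.** If $k>\sqrt m$, the error in Theorem 4.1 is also $O(\log(k+2))$. Since $k\le1+\log_2N$, the two theorems determine $R_m(p)$ within $O(\log\log N)$, uniformly in $p$ and $m$.

### 4.2 Redundancy Bounds via Varentropy

**Theorem 4.6.** *For every $p$ and $m\ge\log_2N$,*
$$R_m(p)\ge\frac V{6m}-\log(m+1)-1 .$$
*If $\varepsilon\le H/(m\log2)\le1-\varepsilon$ for some $\varepsilon>0$, then*
$$R_m(p)\le C_\varepsilon\Big(\frac Vm+1\Big)+2\log(m+1),$$
*where $C_\varepsilon$ depends only on $\varepsilon$. Along any sequence of instances with $m\to\infty$, and with no condition on $H$, we have $R_m(p)=o(m)$ if and only if $V=o(m^2)$.*

**Remark 4.7.** Nearly factorial codes thus exist exactly for sources with the asymptotic equipartition property. Suppose that $X$ is a function of $O(m)$ independent variables, each changing the surprisal by $O(1)$, as in the sensitivity condition of Kawaguchi et al. (2023). The Efron–Stein inequality gives $V=O(m)$. Under the entropy condition, the redundancy of all $m$ units together is then $O(\log m)$. In contrast, a fixed mixture of two memoryless sources with different entropy rates has $V=\Theta(m^2)$ at block length $\Theta(m)$. Every code for it has linear redundancy.

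### 4.3 Worst-case Redundancy Bounds

For $a\in(0,1/2]$, define the Z-channel capacity
$$\mathsf C(a)=\max_{r\in[0,1]}\{h(ra)-r\,h(a)\}=\log\big(1+e^{-h(a)/a}\big).$$

**Theorem 4.8.** *There is an absolute constant $C$ such that, for all $2\le N\le2^m$ and with $a=\bar w(N)/m$,*
$$m\,\mathsf C(a)-\log2\ \le\ R^*(N,m)\ \le\ m\,\mathsf C(a)+C\log(ma+2).$$
*For complete codes,*
$$m\log\tfrac54-\log2\ \le\ R^*(2^m,m)\ \le\ m\log\tfrac54 .$$

**Remark 4.9.** We have $a/e\le\mathsf C(a)\le a$, so the ratio of the two bounds tends to one whenever $R^*\to\infty$. By Lemma B.4, $mh(a)=\log N+O(\log m)$. This gives three regimes.

- If $m=O(\log N)$, then $R^*=\Theta(\log N)$.
- If $m/\log N\to\infty$ and $m=N^{o(1)}$, then $R^*\sim\dfrac{\log N}{e\log(m/\log N)}$.
- $R^*$ stays bounded if and only if $k$ does, that is, if and only if $m=N^{\Omega(1)}$.

### 4.4 Finite-sample Redundancy Bounds

**Theorem 4.10.** *Let $N=2^m$ and $\varepsilon\le H/(m\log2)\le1-\varepsilon$. For every $n\ge1$,*
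$$R_{m,n}(p)\le C_\varepsilon\Big(\frac Vm+m\mu_n+1\Big)+2\log(m+1).$$
*This is attained, without knowledge of $p$, by assigning the lightest words to symbols in order of first appearance. If $m\le n\le N/2$, then*
$$R_{m,n}(p)\ge\frac V{12m}+\frac{\varepsilon^2}{400}\,m\mu_n-2\log(m+1)-2 .$$

**Remark 4.11.** The lower bound holds even for learners that know the sorted probabilities. For $\lambda\in(0,1)$, the inequality $(1-u)^n\le(nu)^{-\lambda}$ gives $\mu_n\le(e^{H_{1-\lambda}}/n)^\lambda$, where $H_{1-\lambda}$ is the Rényi entropy of $p$. Hence $n\ge m^{1/\lambda}e^{H_{1-\lambda}}$ samples make the sampling term at most a constant.

## 5 Numerical Results

The numbers below are evaluations of limiting formulas as $m\to\infty$, in bits. No simulation is involved.

### 5.1 Complete Codes

Let $U_c$ be uniform on the first $\lceil2^{cm}\rceil$ symbols. Under $U_c$, the order permutation has asymptotically $cm$ fair units, and the rest are silent. By Lemma B.4, the sparse code has limiting activity $h^{-1}(c\log2)$. Theorem 4.1 then gives the following redundancies per unit.

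| Source | Order permutation | Sparse code and optimum |
|---|---|---|
| $\frac12U_0+\frac12U_{1/2}$ | 0.156 | 0.057 |
| $\frac12U_{1/4}+\frac12U_{3/4}$ | 0.156 | 0.052 |
| $\frac35U_0+\frac25U_1$ | 0.322 | 0.322 |

### 5.2 Overcomplete Codes

Theorem 4.8 shows that the first doubling of the width helps substantially, while further units help slowly.

| $m/\log_2N$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Worst-case redundancy per input bit | 0.322 | 0.121 | 0.090 | 0.069 | 0.046 |

## 6 Conclusion

We determined the value of Barlow's problem for every distribution and width up to $O(\log\log N)$, and showed that minimizing activity nearly minimizes redundancy. We also characterized the sources that admit nearly factorial codes, the worst-case benefit of extra units, and the cost of learning. The results do not identify the exact minimizer or resolve redundancies below the logarithmic error. Units with more than two states are a natural next case.

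## Impact Statement

This work is mathematical. It describes limits of lossless discrete representations and uses no data.

# Appendix

## A Notations

| Notation | Description |
|---|---|
| $N,\ m,\ n$ | numbers of symbols, units and samples |
| $H,\ V$ | mean and variance of the surprisal |
| $B_l$ | number of words of weight at most $l$ |
| $w(i),\ \bar w(i)$ | weight of the $i$-th lightest word, and mean weight of the first $i$ words |
| $W,\ k$ | $\mathbb E\,w(X)$ and $w(N)$ |
| $M$ | the layer variable of Lemma B.5 |
| $\phi,\ \bar\Phi$ | standard normal density and upper tail |

## B Additional Lemmas

**Lemma B.1** (Berry–Esseen inequality; Shevtsova, 2010). *If $\xi_1,\dots,\xi_m$ are independent and centered with $\sum_j\mathbb E\xi_j^2=1$, then*
$$\sup_z\Big|\mathbb P\Big(\sum_j\xi_j>z\Big)-\bar\Phi(z)\Big|\le0.56\sum_j\mathbb E|\xi_j|^3.$$

**Lemma B.2** (Zubkov and Serov, 2013). *For integers $1\le l\le m/2$,*
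$$2^{-m}B_l\ge\bar\Phi\Big(\sqrt{2m(\log2-h(l/m))}\Big).$$

**Lemma B.3** (MacWilliams and Sloane, 1977, Chapter 10; Hart, 1976).

*(i) For $l\le m/2$, $\log B_l\le mh(l/m)$. For $1\le l<m$, $\log\binom ml\ge mh(l/m)-\frac12\log(8l)$.*

*(ii) Any $i$ vertices of the hypercube span at most $\frac12i\log_2i$ edges.*

**Lemma B.4.** *For $1\le i\le2^m$,*
$$\log i\le m\,h(\bar w(i)/m)\le m\,h\big(\min\{w(i)/m,1/2\}\big)\le\log i+2\log(m+1).$$

*Proof.* The first inequality is subadditivity and concavity of entropy for the uniform law on the first $i$ words. The second follows from $\bar w(i)\le\min\{w(i),m/2\}$.

For the third, let $l=w(i)$. The case $l=0$ is trivial. If $l>m/2$, then $i>2^{m-1}$, which suffices. Otherwise $i>\binom m{l-1}\ge\binom ml/m$, and Lemma B.3(i) applies with $\sqrt{8l}\le m+1$. ∎

**Lemma B.5.** *There is a random $M\in[N]$ such that $X$ is uniform on $[M]$ given $M$. In particular, $\mathbb E\log M\le H$ and $W=\mathbb E\,\bar w(M)$. Moreover, $D=-\log(Xp_X)$ satisfies $D\ge0$ and $\mathbb Ee^D\le m+1$.*

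*Proof.* Take $\mathbb P(M=r)=r(p_r-p_{r+1})$, with $p_{N+1}=0$. Then $\mathbb E\log M=H(X\mid M)\le H$. Finally, $p_i\le1/i$, and $\mathbb Ee^D\le\sum_{i\le N}1/i\le m+1$. ∎

## C Proof Sketch

The lower bound in Theorem 4.1 has four steps.

**Step 1. Linearize.** Write $\sum_jH(Z_j)$ as a cross-entropy against a product measure. Keeping its firing rates at least $1/(m+1)$ costs at most one nat.

**Step 2. Equalize the units.** Among product measures of given entropy, identical units maximize every power sum $\sum_zQ(z)^\alpha$, $\alpha>0$. This orders the Chernoff estimates of the sorted atoms.

**Step 3. Pass from estimates to atoms.** Chernoff bounds alone can lose order $\sqrt m$ near the middle of the cube. A tail bound with the exact Gaussian prefactor reduces the loss to $O(\log m)$.

**Step 4. Sum over the symbols.** Against identical units, cross-entropy depends only on the mean weight, which the sparse code minimizes.

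## D Proof of Theorems 4.1 & 4.4 [Redundancy Bounds for Every Distribution]

For $t\in[0,\infty)^m$ and $z\in\{0,1\}^m$, define
$$S_t(z)=\sum_jt_j(1-2z_j),\qquad A_t=\sum_j\log(2\cosh t_j),\qquad Q_t(z)=e^{S_t(z)-A_t}.$$
Under the product measure $Q_t$, unit $j$ equals one with probability $1/(1+e^{2t_j})$. Its entropy is $s(t_j)$, where
$$s(u)=\log(2\cosh u)-u\tanh u,\qquad s'(u)=-u/\cosh^2u.$$
There is a unique $\tau\in[0,\max_jt_j]$ with $m\,s(\tau)=\sum_js(t_j)$. A subscript $\tau$ refers to the vector $(\tau,\dots,\tau)$. Since cross-entropy is at least entropy,
$$A_\tau-m\tau(1-2a)\ge m\,h(a)\qquad\text{for all }a\in[0,1].\tag{1}$$
For $x\ge0$, put
$$K_t(\alpha)=\sum_j\log\cosh(\alpha t_j),\qquad\theta_t(x)=\inf_{\alpha>0}\frac{K_t(\alpha)+x^2/2}{\alpha}.$$
Letting $\alpha\to0$ shows that $\theta_t(0)=0$. Letting $\alpha\to\infty$ shows that $\theta_t(x)\le\sum_jt_j$.

### D.1 Properties of Product Measures

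**Lemma D.1.** *(i) For all $x\ge0$, $A_t-\theta_t(x)\ge A_\tau-\theta_\tau(x)$. In particular, $A_t\ge A_\tau$.*

*(ii) If $a\in[0,1/2]$ and $x^2/2\le m(\log2-h(a))$, then $\theta_\tau(x)\le m\tau(1-2a)$.*

*Proof.* (i) Fix $\alpha>0$ and let $f(u)=\log\cosh(\alpha u)-\alpha\log(2\cosh u)$. For $u>0$,
$$\frac{f'(u)}{s'(u)}=\alpha\cdot\frac{\sinh((1-\alpha)u)}u\cdot\frac{\cosh u}{\cosh(\alpha u)} .$$
If $\alpha\le1$, both fractions on the right are nonnegative and nondecreasing in $u$. If $\alpha>1$, the right side equals
$$-\frac{\alpha}{u\coth((\alpha-1)u)+u\tanh u},$$
which is also nondecreasing. Since $s$ is decreasing, $f\circ s^{-1}$ is concave. Jensen's inequality gives $\sum_jf(t_j)\le mf(\tau)$, that is,
$$K_t(\alpha)-\alpha A_t\le K_\tau(\alpha)-\alpha A_\tau.$$
Add $x^2/2$, divide by $\alpha$, and take the infimum.

(ii) The cases $\tau=0$, $a=0$ and $a=1/2$ follow from the two properties of $\theta$ noted above. Otherwise choose $u>0$ with $\tanh u=1-2a$. Then $\log2-h(a)=u\tanh u-\log\cosh u$, and the choice $\alpha=u/\tau$ gives the claim. ∎

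This already yields a lower bound with no error term.

**Lemma D.2.** *Let $J$ be any finite random variable jointly distributed with $X$, and put $a_l=h^{-1}\big(H(X\mid J=l)/m\big)$. Every code satisfies*
$$\sum_jH(Z_j)\ge m\,h(\mathbb E\,a_J).$$

*Proof.* Complement units so that $q_j=\mathbb P(Z_j=1)\le1/2$. Fix $t$. The law of $Z$ given $J=l$ has relative entropy $x_l^2/2:=m(\log2-h(a_l))$ with respect to the uniform law. The Gibbs variational inequality gives
$$\alpha\,\mathbb E[S_t(Z)\mid J=l]\le K_t(\alpha)+x_l^2/2\qquad\text{for all }\alpha>0.$$
By Lemma D.1,
$$\mathbb E[-\log Q_t(Z)\mid J=l]\ge A_t-\theta_t(x_l)\ge A_\tau-m\tau(1-2a_l).$$
Averaging and using (1) gives $\mathbb E[-\log Q_t(Z)]\ge mh(\mathbb Ea_J)$. Now take $t_j=\frac12\log\frac{1-q_j}{q_j}$, letting $t_j\to\infty$ when $q_j=0$. The left side tends to $\sum_jH(Z_j)$. ∎

### D.2 Bounding Each Atom

**Lemma D.3.** *Let $t\in[0,T]^m$, and let $S=S_t(z)$ for uniform $z$. For every $x\ge0$,*
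$$\mathbb P\big(S>\theta_t(x)+11T\big)<\bar\Phi(x).$$

*Proof.* Assume $t\ne0$, since otherwise the probability is zero. Write $K=K_t$, $\theta=\theta_t(x)$ and
$$I(\alpha)=\alpha K'(\alpha)-K(\alpha)=\sum_j\int_0^{\alpha t_j}\frac{u\,du}{\cosh^2u}.$$
The function minimized in the definition of $\theta$ has derivative $(I(\alpha)-x^2/2)/\alpha^2$. If $I<x^2/2$ everywhere, then $\theta=\sum_jt_j$ and the probability is zero. Otherwise there is $\alpha\ge0$ with $I(\alpha)=x^2/2$ and $\theta=K'(\alpha)$.

Let $\mathbb P_\alpha$ have density $e^{\alpha S-K(\alpha)}$. Under it the coordinates are independent, and $S$ has mean $\theta$ and variance $\sigma^2=\sum_jt_j^2/\cosh^2(\alpha t_j)$. Put
$$\xi=(S-\theta)/\sigma,\qquad y=\alpha\sigma,\qquad\delta=T/\sigma,\qquad v=11\delta.$$
Changing measure gives
$$\mathbb P(S>\theta+11T)=e^{-x^2/2}E,\qquad E:=\mathbb E_\alpha\big[e^{-y\xi}\mathbf 1\{\xi>v\}\big].$$

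On the Gaussian side, $\bar\Phi(x)=e^{-x^2/2}G(x)$, where $G(x)=\int_0^\infty e^{-xu}\phi(u)\,du$. The function $G$ is decreasing, and a substitution shows that $G(cy)\ge G(y)/c$ for $c\ge1$. Also,
$$x^2=2I(\alpha)\le\alpha^2\sum_jt_j^2\le y^2\cosh^2(\alpha T)\le y^2e^{2y\delta}.$$
Thus $G(x)\ge e^{-y\delta}G(y)$. It remains to prove $E<e^{-y\delta}G(y)$.

*Case $v\le1$.* Each centered summand of $\xi$ is at most $2\delta$ in absolute value, so the error in Lemma B.1 is at most $1.12\delta$. The function $u\mapsto e^{-yu}\mathbf 1\{u>v\}$ has total variation at most $2e^{-yv}$. Integration by parts gives
$$E\le\int_v^\infty e^{-yu}\phi(u)\,du+2.24\,\delta e^{-yv}.$$
Moreover, $\int_\delta^ve^{-yu}\phi(u)\,du\ge10\delta\,\phi(1)e^{-yv}>2.4\,\delta e^{-yv}$. Therefore
$$E<\int_\delta^\infty e^{-yu}\phi(u)\,du\le\int_\delta^\infty e^{-yu}\phi(u-\delta)\,du=e^{-y\delta}G(y).$$

*Case $v>1$.* Cantelli's inequality gives $E\le e^{-yv}/(1+v^2)<\frac12e^{-yv}$. Jensen's inequality gives $G(y)\ge\frac12e^{-y\sqrt{2/\pi}}$. The claim follows because $v-\delta>10/11>\sqrt{2/\pi}$. ∎

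Let $\ell_t(1)\le\dots\le\ell_t(2^m)$ be the values of $-\log Q_t$, listed with multiplicity. For identical units, $\ell_\tau(i)=A_\tau-\tau(m-2w(i))$.

**Lemma D.4.** *Let $t\in[0,T]^m$. Then $\ell_t(i)\ge\ell_\tau(i)-13T$ for all $i\le2^{m-1}$. Moreover, for all $r\le2^m$,*
$$\sum_{i\le r}\ell_t(i)\ge\sum_{i\le r}\big(\ell_\tau(i)-13T\big).$$

*Proof.* Let $i\le2^{m-1}$, and choose $x\ge0$ with $\bar\Phi(x)=i2^{-m}$. By Lemma D.3, fewer than $i$ words satisfy $S_t>\theta_t(x)+11T$. With Lemma D.1(i), this gives
$$\ell_t(i)\ge A_t-\theta_t(x)-11T\ge A_\tau-\theta_\tau(x)-11T.\tag{2}$$

Put $l=w(i)$, which is at most $m/2$. We claim that $\theta_\tau(x)\le\tau(m-2l+2)$. For $l\le1$, this follows from $\theta_\tau(x)\le m\tau$. For $l\ge2$, the inequality $i>B_{l-1}$ and Lemma B.2 give $x^2/2\le m(\log2-h((l-1)/m))$, so Lemma D.1(ii) applies. Substituting in (2) and using $\tau\le T$ proves the first assertion. It also proves the second for $r\le2^{m-1}$.

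Now let $r>2^{m-1}$ and $r'=2^m-r$. Complementing a word negates $S_t$, so $\ell_t(i)+\ell_t(2^m+1-i)=2A_t$. Hence
$$\sum_{i\le r}\ell_t(i)=\sum_{i\le r'}\ell_t(i)+(r-r')A_t,$$
and the same identity holds for $\tau$. Conclude from the bound for $r'$ and from $A_t\ge A_\tau$. ∎

### D.3 Completing the Proof of Theorem 4.1

The firing probabilities of a sparse code sum to $W$. Concavity of $h$ gives the upper bound.

For the lower bound, take any code and complement units so that $q_j=\mathbb P(Z_j=1)\le1/2$. Put
$$q_j'=\max\Big\{q_j,\frac1{m+1}\Big\},\qquad t_j=\frac12\log\frac{1-q_j'}{q_j'}.$$
Then $t\in[0,T]^m$ with $T=\frac12\log m$. Also, $\mathrm{kl}(q_j\|q_j')\le\log(1+1/m)\le1/m$, so
$$\sum_jH(Z_j)\ge\mathbb E[-\log Q_t(Z)]-1.$$
The words $g(1),\dots,g(r)$ are distinct. Summation by parts, Lemma D.4 and (1) therefore give
$$\begin{aligned}\mathbb E[-\log Q_t(Z)]&=\sum_{r\le N}(p_r-p_{r+1})\sum_{i\le r}\big(-\log Q_t(g(i))\big)\\&\ge\sum_{r\le N}(p_r-p_{r+1})\sum_{i\le r}\big(\ell_\tau(i)-13T\big)\\&=A_\tau-\tau(m-2W)-13T\ \ge\ m\,h(W/m)-13T.\end{aligned}$$
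Since $13T\le7\log m$, subtracting $H$ finishes the proof. ∎

### D.4 Completing the Proof of Theorem 4.4

Both $R_m(p)$ and $\mathrm{Ent}(w(X))$ are bounded when $m$ is bounded. We may therefore assume that $m$ exceeds a suitable absolute constant. We use three estimates.

First, $u-u^2\le-(1-u)\log(1-u)\le u$ on $[0,1]$. For a random $Y\in[0,k]$ and $m/2\le m'\le m$, this gives
$$\big|m'h(\mathbb EY/m')-m'\,\mathbb Eh(Y/m')-\mathrm{Ent}(Y)\big|\le k^2/m'\le2.\tag{3}$$

Second, $u\log u$ is within $1/e$ of its positive part, which is $(1+\log k)$-Lipschitz on $[0,k]$. For $Y,Y'\in[0,k]$, this gives
$$|\mathrm{Ent}(Y)-\mathrm{Ent}(Y')|\le2(1+\log k)\,\mathbb E|Y-Y'|+2.\tag{4}$$

Third, $\binom m{l-1}\le\frac12\binom ml$ for $1\le l\le k$, so $B_{l-1}\le B_l/2$ in that range. For $i\le N$, this gives
$$w(i)-\bar w(i)=\frac1i\sum_{l<w(i)}B_l\le2.\tag{5}$$

*Lower bound.* Apply Lemma D.2 with $J=w(M)$. We have $a_0=0$. For $l\ge1$, the law of $X$ given $J=l$ is a mixture of uniform laws on sets $[r]$ with $B_{l-1}<r\le B_l$. Hence
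$$\log B_{l-1}\le H(X\mid J=l)\le\log B_l.$$
Lemma B.3(i) gives $ma_l\le l$. For $3\le l\le k$, it also gives
$$B_{l-1}\ge\frac{m-k}k\binom m{l-2}\ge\frac{m-k}{k\sqrt{8k}}\,e^{mh((l-2)/m)}\ge e^{mh((l-2)/m)},$$
because $k\le\sqrt m$ and $m$ is large. Thus $l-2\le ma_l\le l$ for every $l$. Since $w(X)\le J$, estimate (5) yields $\mathbb E|ma_J-w(X)|\le4$.

Finally, $H\le H(X\mid J)+H(J)\le m\,\mathbb Eh(a_J)+\log(k+1)$. Lemma D.2, (3) and (4) give
$$R_m(p)\ge\mathrm{Ent}(ma_J)-2-\log(k+1)\ge\mathrm{Ent}(w(X))-O(\log(k+2)).$$

*Upper bound.* Pad $p$ with zeros up to $B_k$. Let $b=\lfloor m/(4k)\rfloor$ and $m'=m-2b\ge m/2$. Divide the units into blocks of sizes $m'$, $b$ and $b$.

For $1\le l\le k$, cut the *shell* $\{i:w(i)=l\}$ into consecutive cells of capacity $\binom{m'}{l-1}$, all full except possibly the last. Number them $1,2,\dots$ within the shell. Symbol $1$ forms a cell of capacity one, numbered $0$. Let $Y$ be the number of the cell containing $X$, and let $L=\max\{w(X)-1,0\}$. Since
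$$\binom ml\Big/\binom{m'}{l-1}\le m\Big(1+\frac{2b}{m'-k}\Big)^k\le e^2m,$$
we have $Y\le8m$ and $\lfloor Y/b\rfloor\le64k$. Encode $X$ as follows.

- The first block holds a word of weight $L$ giving the position of $X$ in its cell.
- The second block holds the indicator vector of $Y\bmod b$.
- The third block holds $\lfloor Y/b\rfloor$ in binary. This uses $O(\log(k+2))$ units, which is at most $b$ for large $m$.

The code is injective, because $Y$ and $L$ together determine the cell. Since $h(u)\le-u\log u+u$, the entropies in the second block sum to at most $H(Y)+1$. Hence
$$\sum_jH(Z_j)\le m'h(\mathbb EL/m')+H(Y)+O(\log(k+2)).\tag{6}$$

For a cell $\mathcal B$, let $c_{\mathcal B}$ be its capacity and $p^*_{\mathcal B}$ its largest probability. If $\mathcal B$ is not first in its shell, then $c_{\mathcal B}p^*_{\mathcal B}$ is at most the mass of the preceding cell. For each of the $k+1$ first cells, $c_{\mathcal B}p^*_{\mathcal B}\le1$, because $p_i\le1/i$ and $\binom{m'}{l-1}\le B_{l-1}$. So $\sum_{\mathcal B}c_{\mathcal B}p^*_{\mathcal B}\le k+2$.

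Since $H(X\mid X\in\mathcal B)\ge\log(p(\mathcal B)/p^*_{\mathcal B})$, Jensen's inequality gives
$$\mathbb E\log\binom{m'}L-H(X\mid\text{cell})\le\sum_{\mathcal B:\,p(\mathcal B)>0}p(\mathcal B)\log\frac{c_{\mathcal B}p^*_{\mathcal B}}{p(\mathcal B)}\le\log(k+2).$$
With Lemma B.3(i), it follows that
$$H\ge H(Y)+H(X\mid\text{cell})\ge H(Y)+m'\,\mathbb Eh(L/m')-O(\log(k+2)).$$
Subtract this from (6). Then apply (3) and (4), using $|L-w(X)|\le1$. ∎

## E Proof of Theorem 4.6 [Redundancy Bounds via Varentropy]

### E.1 A Quadratic Bound on the Weight

Assume $\varepsilon\le H/(m\log2)\le1-\varepsilon$. Put $a_*=h^{-1}(H/m)$ and $\beta=h'(a_*)$. Both $\beta$ and $1/\beta$ are bounded in terms of $\varepsilon$. Bounding $h$ by its tangent at $a_*$ shows that every code satisfies
$$\mathrm{TC}(Z)\le\beta\big(\mathbb E|Z|-ma_*\big),\tag{7}$$
where $|Z|$ is the Hamming weight.

**Lemma E.1.** *There is a constant $C_\varepsilon$ such that, for all $i\le2^m$ and $y\ge\log i+2\log(m+1)$,*
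$$\beta\big(w(i)-ma_*\big)\le\chi(y):=(y-H)+C_\varepsilon(y-H)^2/m .$$

*Proof.* Let $F(u)=h^{-1}(u)$ for $0\le u<\log2$, and $F(u)=1$ for $u\ge\log2$. Lemma B.4 gives $w(i)\le mF(y/m)$. With $u_*=H/m$, we have
$$\beta(F(u)-a_*)\le u-u_*+C_\varepsilon(u-u_*)^2\qquad\text{for all }u\ge0.$$
For $|u-u_*|\le\frac\varepsilon2\log2$, this is Taylor's theorem, since $F'(u_*)=1/\beta$. For other $u$, it follows from $F\le1$ after enlarging $C_\varepsilon$. Take $u=y/m$. ∎

### E.2 Completing the Proof of Theorem 4.6

*Upper bound.* Since $p_i\le1/i$, Lemma E.1 applies with $i=X$ and $y=-\log p_X+2\log(m+1)$. By (7), the sparse code has redundancy at most
$$2\log(m+1)+C_\varepsilon\big(V+4\log^2(m+1)\big)/m.$$
The bound follows because $\log^2(m+1)\le m$.

*Lower bound.* Let $\rho=h^{-1}((\log X)/m)$ and $\bar\rho=\mathbb E\rho$. Lemma D.2 with $J=M$, together with $X\le M$, gives $\sum_jH(Z_j)\ge mh(\bar\rho)$. With $D$ as in Lemma B.5, we have $H=m\,\mathbb Eh(\rho)+\mathbb ED$ and $\mathbb ED\le\log(m+1)$. Hence
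$$R_m(p)\ge m\,\mathbb E\,\mathrm{kl}(\rho\|\bar\rho)-\log(m+1).$$

On $[0,1/\sqrt2]$, the derivative of $u\mapsto h(u^2)$ lies between $0$ and $4u\log(1/u)\le4/e$. Relative entropy dominates the squared Hellinger distance, so
$$(h(\rho)-h(\bar\rho))^2\le3\big(\sqrt\rho-\sqrt{\bar\rho}\big)^2\le3\,\mathrm{kl}(\rho\|\bar\rho).$$
Therefore $R_m(p)\ge\mathrm{Var}(\log X)/(3m)-\log(m+1)$. Since $D^2\le e^D$,
$$V\le2\,\mathrm{Var}(\log X)+2\,\mathbb ED^2\le2\,\mathrm{Var}(\log X)+2(m+1).$$
Combining the last two inequalities gives the bound.

*Equivalence.* The lower bound shows that $R_m(p)=o(m)$ forces $V=o(m^2)$. For the converse, it suffices to consider subsequences along which $H/m$ converges.

- If the limit lies in $(0,\log2)$, use the upper bound.
- If it is $\log2$, use $R_m(p)\le m\log2-H$.
- If it is $0$, then $W\le1+H/\log2=o(m)$, and Theorem 4.1 applies. ∎

## F Proof of Theorem 4.8 [Worst-case Redundancy Bounds]

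The concave function $u\mapsto h(u)-uh(a)/a$ vanishes at $0$ and at $a$. Its maximum over $[0,a]$ is therefore its maximum over $[0,1]$, which gives the stated formula for $\mathsf C(a)$.

Concavity of $-(1-u)\log(1-u)$ gives $h(ra)-rh(a)\ge ra\log(1/r)$. Taking $r=1/e$ shows that $\mathsf C(a)\ge a/e$. Pairing the weights $j$ and $l-j$ shows that $\bar w(B_l)\ge l/2$. Hence
$$(k-1)/2\le ma\le k.\tag{8}$$

*Lower bound.* Let $X$ be uniform on $[N]$ with probability $r$, and equal to $1$ otherwise. Then $H\le r\log N+\log2$.

Given a code, complement units so that $g(1)=0$. Let $b_j$ be the fraction of the $N$ codewords whose $j$-th coordinate is one. The codewords are distinct, so $\sum_jb_j\ge ma$ and $\sum_jh(b_j)\ge\log N$. The function $f(u)=h(ru)-rh(u)$ is nonnegative, vanishes at zero, and satisfies
$$f''(u)=\frac ru\Big(\frac1{1-u}-\frac1{1-ru}\Big)\ge0.$$
It is therefore convex and nondecreasing, and
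$$\sum_jH(Z_j)=r\sum_jh(b_j)+\sum_jf(b_j)\ge r\log N+mf(a).$$
Subtract $H$ and maximize over $r$.

*Upper bound.* Let $\rho=\bar w(M)/m\in[0,a]$. Lemmas B.4 and B.5 give $\mathbb E\rho=W/m$ and $H\ge m\,\mathbb Eh(\rho)-2\log(m+1)$. Concavity gives $h(\rho)\ge\rho\,h(a)/a$. By Theorem 4.1,
$$R_m(p)\le m\Big(h(\mathbb E\rho)-\frac{\mathbb E\rho}a\,h(a)\Big)+2\log(m+1)\le m\,\mathsf C(a)+2\log(m+1).$$
By (8), this suffices when $k>\sqrt m$ or when $m$ is bounded.

In the remaining case, (5) gives $k\le ma+2$. Thus
$$\mathrm{Ent}(w(X))\le W\log(k/W)\le k/e\le m\,\mathsf C(a)+1,$$
and Theorem 4.4 and (8) give the bound.

*Complete codes.* Here $a=1/2$ and $\mathsf C(a)=\log(5/4)$, so the lower bound is already proved. The set of the first $i$ words is closed under changing a one to a zero. Its total weight thus equals the number of edges it spans, and Lemma B.3(ii) gives $\bar w(i)\log4\le\log i$. By Lemma B.5, $W\log4\le H$. Cross-entropy against firing probability $1/5$ now gives
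$$m\,h(W/m)\le m\log\tfrac54+W\log4\le m\log\tfrac54+H.$$
Theorem 4.1 completes the proof. ∎

## G Proof of Theorem 4.10 [Finite-sample Redundancy Bounds]

*Upper bound.* Give the observed symbols the lightest words in order of first appearance, and assign the remaining words arbitrarily. As in interval coding (Elias, 1987), we bound a rank by a waiting time.

Extend the sample to an infinite sequence. For an independent $X$, let $\nu$ be the first index with $X_\nu=X$. Then $\mathbb E[\nu p_X]=1$ and $\mathbb P(\nu>n)=\mu_n$. Put
$$y=-\log p_X+\log^+(\nu p_X)+2\log(m+1)\ \ge\ \log\nu+2\log(m+1).$$
If $\nu\le n$, the word $Z$ assigned to $X$ is among the first $\nu$ words, and Lemma E.1 applies to it. If $\nu>n$, use $|Z|\le m$ and Lemma E.1 with $i=1$. In both cases,
$$\beta(|Z|-ma_*)\le\chi(y)+\beta m\,\mathbf 1\{\nu>n\}.$$
Both $\log^+u$ and $(\log^+u)^2$ are at most $u$. By (7), the expected loss is at most
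$$1+2\log(m+1)+\frac{3C_\varepsilon}m\big(V+1+4\log^2(m+1)\big)+\beta m\mu_n,$$
which has the required form.

*Lower bound.* Put $\gamma=\varepsilon\log2$. We show that
$$R_{m,n}(p)\ge\gamma^2m\mu_n/96-3\log(m+1)-2.\tag{9}$$
The right side is negative if $m<4/\varepsilon$, so assume $m\ge4/\varepsilon$.

Draw $\pi$ uniformly. Condition on $\mathcal F$, which consists of $X_1,\dots,X_n$, their images under $\pi$, and $\hat g$. Let $\mathcal U$ be the set of unobserved symbols, $\mu=p(\mathcal U)$, and $p^*=\max_{i\in\mathcal U}p_i$. Then $|\mathcal U|\ge N/2$. Given $\mathcal F$, the code $\hat g\circ\pi$ is fixed outside $\mathcal U$, and is a uniform bijection from $\mathcal U$ onto the remaining words.

Let $q_j$ be its $j$-th firing probability and $\bar q_j=\mathbb E[q_j\mid\mathcal F]$. Let $f_j$ be the fraction of the remaining words whose $j$-th coordinate is one. Sampling without replacement gives nonpositive covariances, and $u(1-u)$ is concave. Hence
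$$\mathrm{Var}(q_j\mid\mathcal F)\le p^*\mu f_j(1-f_j)\le p^*\bar q_j(1-\bar q_j).$$
Bounding relative entropy by the $\chi^2$-divergence gives
$$h(\bar q_j)-\mathbb E[h(q_j)\mid\mathcal F]=\mathbb E[\mathrm{kl}(q_j\|\bar q_j)\mid\mathcal F]\le p^*.\tag{10}$$
A union bound gives $\mathbb P(p^*>u)\le u^{-1}e^{-nu}$. Taking $u=2\log n/n$ and using $n\ge m\ge8$, we obtain
$$m\,\mathbb Ep^*\le m(2\log n+1)/n\le2\log m+1.\tag{11}$$

Let $\bar p$ be obtained from $p$ by spreading the mass $\mu$ evenly over $\mathcal U$, and let $\bar H\ge H$ be its entropy. The $\bar q_j$ are the firing probabilities of a code for $\bar p$, so
$$\sum_jh(\bar q_j)-H\ge R_m(\bar p)+\bar H-H.$$
Suppose that $\bar H-H<\gamma m/2$. Under $\bar p$, every symbol of $\mathcal U$ has surprisal at least $(m-1)\log2$, which exceeds $\bar H$ by at least $\gamma m/4$. The varentropy of $\bar p$ is then at least $\mu\gamma^2m^2/16$, and Theorem 4.6 gives
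$$\sum_jh(\bar q_j)-H\ge\gamma^2m\mu/96-\log(m+1)-1.$$
This inequality also holds, directly, when $\bar H-H\ge\gamma m/2$. Taking expectations and using (10) and (11) proves (9).

Finally, Theorem 4.6 gives $R_{m,n}(p)\ge R_m(p)\ge V/(6m)-\log(m+1)-1$. Average this with (9), and use $\gamma^2/192\ge\varepsilon^2/400$. ∎
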